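\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\pspace}{\mathrm{PSPACE}}
\newcommand{\lpoly}{\mathrm{L/poly}}
\newcommand{\Legal}{\mathit{Legal}}
\newcommand{\var}{\mathit{var}}

\title{On the size of decision diagrams in symbolic model checking:
unconditional bounds when almost all variables may be retested}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

Symbolic Model Checking stores sets of states in binary decision diagrams
(BDDs). Ferrara, Liberatore and Schaerf proved that the initial states
consistent with a model and a temporal formula do not always have a BDD of
polynomial size, assuming $\pspace \not\subseteq \Sigma^p_2 \cap \Pi^p_2$. We
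remove the assumption for all deterministic BDDs in which the path of each
accepted state tests $\omega(\log^3 n)$ of the $n$ variables at most once.
These variables may depend on the state, and the others may be tested any
number of times and in any order.

More precisely, we give explicit instances of polynomial size for which a
deterministic BDD that retests at most $n-t$ variables on each accepted state
has size at least $2^{\Omega(t/\log^2(2n/t))}/n^{O(1)}$. To our knowledge, the
best earlier bound of this kind allowed $\varepsilon n$ retested variables, for
a small constant $\varepsilon$. The range of $t$ is close to the limit: a
superpolynomial bound for $t=\Theta(\log n)$ is equivalent to
$\pspace \not\subseteq \lpoly$.

\end{abstract}

\section{Introduction}

Model Checking \cite{CGP} decides whether the behaviors of a finite system
agree with a specification written in temporal logic. A system with $n$ Boolean
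variables has $2^n$ states, usually too many to be listed. Symbolic model
checkers \cite{McM} therefore operate on whole sets of states, which they store
as binary decision diagrams. The last set they compute is that of the legal
initial states, from which the specification can be satisfied.

Most tools use ordered BDDs, where each path tests the variables at most once
and in a fixed order. When these diagrams grow too large, one may try to relax
the rules. Free BDDs let the order vary from path to path. More general
diagrams may also test a variable again, and are then spared the nodes needed
to remember its value. It is natural to ask whether a relaxation of this kind
can always keep the diagrams small.

Ferrara, Liberatore and Schaerf \cite[Theorem~6]{FLS} gave a negative answer
for BDDs of every kind, under the hypothesis
$\pspace \not\subseteq \Sigma^p_2 \cap \Pi^p_2$. Their bound is
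superpolynomial, with no specified rate of growth. Unconditional bounds are
known for much smaller classes of diagrams. A standard scale for comparing them
is the \emph{replication number} $R$, the largest number of variables that are
tested more than once on an accepted state \cite[Chapter~16]{JukBook}. Ordered
and free BDDs have $R=0$, and $R \le n$ is no restriction at all. Lower bounds
were obtained for $R=o(n/\log n)$ \cite{SZ,JR}, and then for
$R \le \varepsilon n$ with a small constant $\varepsilon>0$ \cite{Juk}. We know
of no earlier superpolynomial bound for a larger replication number.

In this paper we reach $R=n-\omega(\log^3 n)$, with no complexity assumption
and no limit on the length of the paths. We construct model checking instances
of polynomial size for which every deterministic BDD with $R \le n-t$ has at
least $2^{\Omega(t/\log^2(2n/t))}/n^{O(1)}$ nodes. This is $2^{\Omega(n)}$
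whenever $R \le (1-\delta)n$ for a constant $\delta>0$. The same bound holds
for a fixed reachability formula on deterministic systems whose transition
relations have small ordered BDDs; these systems come from a probabilistic
argument. The proof also extends, with a weaker exponent, to diagrams in which
$t$ variables are tested at most $k$ times.

Finally, we consider the diagrams that are left out. Our unconditional bounds
do not cover unrestricted BDDs, or the circuit-like structures also treated in
\cite{FLS}. However, a superpolynomial bound for $R \le n-c\log n$, with $c$
constant, is already equivalent to one for unrestricted BDDs, and both are
equivalent to $\pspace \not\subseteq \lpoly$. In terms of $n-R$, a factor of
about $\log^2 n$ separates our result from this open problem.

\section{Preliminaries}

Logarithms are in base two. For integers $1 \le t \le n$ we write
\[
\lambda=\lambda(n,t)=\lceil \log(2n/t) \rceil ,
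\]
so that $1 \le \lambda \le \log n+2$.

\subsection{Model Checking}

We use the setting of \cite{FLS}. A \emph{transition system} $M=(V,I,\varrho)$
consists of a set $V$ of Boolean variables, a formula $I$ over $V$, and a
formula $\varrho$ over $V$ and a primed copy of $V$. The \emph{states} are the
elements of $\{0,1\}^V$, and those satisfying $I$ are \emph{initial}. A
\emph{computation} is an infinite sequence of states that begins with an
initial state, and in which each two consecutive states satisfy $\varrho$. The
system is \emph{deterministic} if every state has exactly one successor. In
general a model is a parallel composition of transition systems, but one
component is enough for our lower bounds.

Specifications are LTL formulae. Our instances only use the operators $X$ (at
the next step) and $F$ (now or later). We write $X^j$ for $j$ nested
occurrences of $X$.

\begin{definition}
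The set $\Legal(M,\varphi)$ of \emph{legal initial states} consists of the
first states of the computations of $M$ that satisfy $\varphi$.
\end{definition}

\subsection{Decision Diagrams and Replication}

A \emph{BDD} over $V$, also called a branching program, is a rooted directed
acyclic graph. Each sink is accepting or rejecting. Every other node tests a
variable and has one outgoing edge for each of its two values. A state $x$ thus
determines a \emph{path} from the root to a sink, and the BDD \emph{represents}
the set of states whose paths end in accepting sinks. Its \emph{size} is the
number of nodes. BDDs are deterministic unless we say otherwise, and nothing is
assumed about the order or the number of the tests.

\begin{definition}
Given a BDD, a variable is \emph{$k$-light} in a state $x$ if the path of $x$
tests it at most $k$ times, possibly never. The \emph{replication number} of
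the BDD is the maximum, over the accepted states, of the number of variables
that are not $1$-light.
\end{definition}

This definition places no condition on the paths of rejected states, or on
paths of the graph that no state follows.

A variable can be fixed to a constant by bypassing the nodes that test it. This
does not increase the size, and on the states that agree with the constant it
leaves the tests of the other variables unchanged. Building a complete tree on
$t$ variables, and attaching to each leaf the corresponding restriction of a
given BDD, proves the following.

\begin{fact}\label{tree}
Let $0 \le t \le n$. A BDD of size $S$ over $n$ variables is equivalent to a
BDD of size at most $2^t(S+1)$ and replication number at most $n-t$.
\end{fact}

A \emph{decision tree} is a BDD whose graph is a tree; its size will not
matter. We denote by $\var(T,x)$ the set of variables that a tree $T$ tests on
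$x$. If $y$ agrees with $x$ on $\var(T,x)$, then $y$ follows the same path as
$x$. In particular it has the same outcome, and $\var(T,y)=\var(T,x)$.

\subsection{Complexity and Rectangles}

We use three standard results. A language is in $\lpoly$ if and only if it has
BDDs of polynomial size, one for each input length (see \cite{Weg}). Deciding
whether $x \in \Legal(M,\varphi)$, given $M$, $\varphi$ and $x$, is in $\pspace$
\cite{SC,KVW}. If $\pspace \subseteq \mathrm{P/poly}$, then
$\pspace=\Sigma^p_2 \cap \Pi^p_2$ \cite{KL}.

Our lower bounds depend on the following combinatorial property.

\begin{definition}
A \emph{$K$-rectangle} is a set of states $\mathcal A \times \mathcal B$, where
$\mathcal A \subseteq \{0,1\}^A$ and $\mathcal B \subseteq \{0,1\}^{V \setminus A}$
for some $A \subseteq V$, and $|\mathcal A|=|\mathcal B|=K$. A set of states is
\emph{$K$-rectangle-free} if it contains no $K$-rectangle. It is
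\emph{$K$-scattered} if both it and its complement are $K$-rectangle-free and
contain at least a quarter of the states.
\end{definition}

Explicit scattered sets come from the sumset extractor of Li
\cite[Theorem~1.7]{Li}. That theorem states that, for every constant
$\epsilon>0$, there are a constant $c>1$ and a polynomial-time computable
function $f:\{0,1\}^n \to \{0,1\}$ with the following property. If $Z_1$ and
$Z_2$ are independent random strings of min-entropy at least $c\log n$, then
$f(Z_1 \oplus Z_2)$ is within statistical distance $\epsilon$ of a uniform bit.

Take $\epsilon=1/4$. Let $Z_1$ and $Z_2$ be uniform on the two sides of an
$\lceil n^c \rceil$-rectangle, padded with zeros. Their sum lies in the
rectangle, so $f$ is not constant on it. Taking both uniform on $\{0,1\}^n$
shows that $f$ has each value on at least a quarter of the states. This gives
the form in which we use the theorem.

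\begin{fact}\label{li}
There are a constant $c$ and a language in $\mathrm P$ whose strings of length
$n$ form an $\lceil n^c \rceil$-scattered set, for all sufficiently large $n$.
\end{fact}

\section{Results}

The results come in three steps.

\begin{enumerate}

\item If a small BDD accepts a rectangle-free set, then few accepted states
have many light variables (Section~\ref{tests}).

\item Sets of legal initial states can be scattered, even for very simple
models or formulae. This gives the lower bounds on the size of BDDs
(Section~\ref{size}); the main one is Theorem~\ref{main}.

\item Extending the bounds to replication number $n-c\log n$ is equivalent to
separating $\pspace$ from $\lpoly$ (Section~\ref{limits}).

\end{enumerate}

The difficulty in the first step is that the light variables change with the
state. There are $\binom nt$ possible sets of $t$ light variables, and fixing
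one of them can cost much more than the factor $2^t$ that we hope to gain.

We proceed as follows. As a path advances, the pool of variables not yet tested
shrinks. It cannot shrink quickly all the time, so some stretch of the path
contains many light variables and yet tests only a small fraction of the
current pool. The light variables of this stretch support one side of a
rectangle. The other side is supported by a larger, random subset of the pool.
This subset is large enough to pay for naming the first side, and small enough
to have a fair chance of escaping the tests of the stretch.

\subsection{Repeated Tests on Rectangle-Free Sets}
\label{tests}

In this section $V$ is a set of $n$ variables, listed in some fixed order, and
$L \subseteq \{0,1\}^V$ is $K$-rectangle-free. The \emph{density} of a set of
states is its cardinality divided by $2^n$. We begin with the counting
argument.

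\begin{lemma}\label{three}
Let $\ell$ and $m$ be positive integers with $2^\ell m \ge 6n$. Let $T_0$,
$T_1$, $T_2$ be decision trees such that every state accepted by all three is
in $L$, and let $Q(x)=V \setminus \var(T_0,x)$. Let $G$ be the set of states
$x$ that are accepted by all three trees and satisfy
\begin{enumerate}
\item[(a)] $|Q(x)| \ge 16\ell m$;
\item[(b)] $|Q(x) \cap \var(T_1,x)| \le |Q(x)|/(16\ell)$;
\item[(c)] $|Q(x) \setminus \var(T_2,x)| \ge m$.
\end{enumerate}
Then $G$ has density at most $2K\,2^{-m/2}$.
\end{lemma}

\begin{proof}
The paths of $T_0$ partition the states into subcubes. It is enough to bound
the fraction of $G$ in each subcube $C$ that meets $G$. All states of $C$ are
accepted by $T_0$ and have the same set $Q(x)=Q$, which is the set of free
variables of $C$. Let $q=|Q|$. Then $|C|=2^q$ and $q \ge 16\ell m$.

For $x \in C$, let $B(x)$ consist of the first $m$ variables of
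$Q \setminus \var(T_2,x)$; it is undefined if there are fewer than $m$. For
$A \subseteq Q$, let $H_A$ be the set of states $x \in C$ such that $T_1$ and
$T_2$ accept $x$, the set $B(x)$ is defined, and
\[
A \cap \bigl(\var(T_1,x) \cup B(x)\bigr)=\emptyset .
\]

\emph{Choice of $A$.} Form $A$ by drawing $\ell m$ variables from $Q$ uniformly
and without replacement. A state $x \in G \cap C$ belongs to $H_A$ if $A$
avoids a certain set of at most $q/(16\ell)+m \le q/(8\ell)$ variables. At
least $q/2$ variables are available at each draw. By Bernoulli's inequality,
\[
\Pr[x \in H_A] \ge \Bigl(1-\frac1{4\ell}\Bigr)^{\ell m}
\ge \Bigl(\frac34\Bigr)^m \ge 2^{-m/2}.
\]
We can therefore fix $A$, with $|A|=\ell m$, so that $H=H_A$ satisfies
\begin{equation}\label{lower}
|H| \ge 2^{-m/2}\,|G \cap C| .
\end{equation}

\emph{Partition of $H$.} Call $x,y \in H$ equivalent if $B(x)$ and $B(y)$ are
the same set $B$, and $x$ and $y$ agree outside $A \cup B$. Given equivalent
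$x$ and $y$, let $z$ agree with $y$ on $B$ and with $x$ elsewhere. Then
$z \in C$, and:
\begin{itemize}
\item $z$ differs from $x$ only on $B$, which $T_2$ does not test on $x$. Hence
$T_2$ accepts $z$, and $B(z)=B$.
\item $z$ differs from $y$ only on $A$, which $T_1$ does not test on $y$. Hence
$T_1$ accepts $z$ without testing any variable of $A$.
\end{itemize}
So $z$ is in $H$ and is equivalent to $x$. Each equivalence class is thus a
product $\mathcal A \times \mathcal B \times \{\sigma\}$, where
$\mathcal A \subseteq \{0,1\}^A$, $\mathcal B \subseteq \{0,1\}^B$, and $\sigma$
assigns the remaining variables. The class is contained in $L$, and therefore
$|\mathcal A|<K$ or $|\mathcal B|<K$.

\emph{Classes with $|\mathcal A|<K$.} A class is determined by $B$ and $\sigma$.
There are at most $\binom nm \le (en/m)^m \le 2^{(\ell-1)m}$ choices of $B$,
and for each of them $2^{q-\ell m-m}$ choices of $\sigma$. So there are at most
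$2^{q-2m}$ classes. A class with $|\mathcal A|<K$ has fewer than $K2^m$ states.
Together, these classes contain at most $K2^{q-m}$ states.

\emph{Classes with $|\mathcal B|<K$.} For $x \in H$, let $C_x \subseteq C$ be
the set of the $2^m$ states that agree with $x$ outside $B(x)$. Every
$y \in C_x$ follows the same path of $T_2$ as $x$, so $B(y)=B(x)$. Consequently
any two of the sets $C_x$ are equal or disjoint, and there are at most
$2^{q-m}$ of them. The states of $H \cap C_x$ all lie in the class of $x$, and
they have distinct values on $B(x)$. If this class has $|\mathcal B|<K$, then
$|H \cap C_x|<K$. These classes, too, contain at most $K2^{q-m}$ states
together.

We have shown that $|H| \le 2K2^{q-m}$. By (\ref{lower}),
$|G \cap C| \le 2K\,2^{-m/2}|C|$.
\end{proof}

The three trees will be obtained by cutting paths. A \emph{cut} of a path into
$r$ segments is a sequence $v_0,\dots,v_r$ of its nodes, in order and possibly
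with repetitions, where $v_0$ is the root and $v_r$ is the sink. Segment $i$
consists of the tests made from $v_{i-1}$ included to $v_i$ excluded. It may be
empty.

\begin{definition}
A state is \emph{$(r,p,m)$-separable} in a BDD if there are a cut of its path
into $r$ segments, pairwise disjoint groups of segments
$\Gamma_1,\dots,\Gamma_p$, and pairwise disjoint sets $Y_1,\dots,Y_p$ of $m$
variables each, such that no variable of $Y_j$ is tested outside $\Gamma_j$.
The state is \emph{$(p,m)$-separable in order} if this holds with $r=p$ and
with each $\Gamma_j$ consisting of segment $j$ alone.
\end{definition}

\begin{lemma}\label{separable}
Let $\ell$ and $m$ be positive integers with $2^\ell m \ge 6n$, and let
$p=32\ell^2$. In a BDD of size $S$ that accepts only states of $L$:
\begin{enumerate}
\item the accepted states that are $(r,p,m)$-separable have density at most
$2K(3S)^r\,2^{-m/2}$;
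\item the accepted states that are $(p,m)$-separable in order have density at
most $2KS^2\,2^{-m/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{scheme} is a sequence of nodes $v_0,\dots,v_r$, where $v_0$ is the root
and $v_r$ is an accepting sink, together with a coloring of $1,\dots,r$ by the
colors $0,1,2$. On a state $x$, run $i$ of the scheme starts at $v_{i-1}$ and
follows the edges selected by $x$. It stops with success as soon as it is at
$v_i$, and fails if it reaches a sink without having met $v_i$.

Let $T_b$ be the decision tree that performs all runs of color $b$, and accepts
if they all succeed. If $T_0$, $T_1$ and $T_2$ accept $x$, then the path of $x$
leads from $v_0$ to $v_r$, so $x \in L$. Lemma~\ref{three} therefore associates
with each scheme a set $G$ of density at most $2K2^{-m/2}$. There are at most
$(3S)^r$ schemes. We show that their sets $G$ cover the accepted separable
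states.

Let $x$ be such a state, and fix its cut, its groups $\Gamma_j$ and its sets
$Y_j$. Let $Q_j$ be the set of variables not tested in
$\Gamma_1 \cup \dots \cup \Gamma_j$. Then
\[
V=Q_0 \supseteq Q_1 \supseteq \dots \supseteq Q_p
\qquad\text{and}\qquad
Q_j \supseteq Y_{j+1} \cup \dots \cup Y_p .
\]
Some $j$ with $1 \le j \le 16\ell^2$ satisfies
\begin{equation}\label{slow}
|Q_j| \ge \Bigl(1-\frac1{16\ell}\Bigr)|Q_{j-1}| .
\end{equation}
Indeed, otherwise $|Q_{16\ell^2}| < ne^{-\ell} < m$, although this set
contains $Y_p$.

Take the scheme given by the cut of $x$, with color $0$ for the segments of
$\Gamma_1,\dots,\Gamma_{j-1}$, color $1$ for those of $\Gamma_j$, and color $2$
for all others. Since the BDD is acyclic, each run on $x$ traverses exactly the
corresponding segment. So the three trees accept $x$, and $Q(x)=Q_{j-1}$.
Condition (a) holds because $|Q_{j-1}| \ge (p-j+1)m \ge 16\ell^2 m$. Condition
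(b) is (\ref{slow}). Condition (c) holds because
$Y_j \subseteq Q_{j-1} \setminus \var(T_2,x)$. Hence $x \in G$, and the first
claim follows.

If $x$ is separable in order, the colors $0$, $1$, $2$ occupy three consecutive
parts of its path. We then only need the two nodes $u$ and $v$ that separate
these parts: $T_0$ is the run from the root to $u$, $T_1$ is the run from $u$
to $v$, and $T_2$ runs from $v$ to a sink and accepts if that sink is
accepting. There are at most $S^2$ choices of $u$ and $v$, which gives the
second claim.
\end{proof}

We first apply the lemma to variables that are tested at most once.

\begin{theorem}\label{once}
Let a BDD of size $S$ over $n$ variables accept only states of a
$K$-rectangle-free set, and let $1 \le t \le n$. The accepted states with at
least $t$ variables that are $1$-light have density at most
\[
3KS^2\,2^{-t/(2^{15}\lambda^2)} .
\]
\end{theorem}

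\begin{proof}
Let $\ell=18\lambda$, $p=32\ell^2=10368\lambda^2$ and $m=\lfloor t/p \rfloor$.
Since $m>t/p-1$ and $2p \le 2^{15}\lambda^2$, it is enough to prove the bound
$2KS^2 2^{-m/2}$. This is trivial if $m=0$, so assume $m \ge 1$. Then
$m \ge t/(64\ell^2)$. We also have $\ell^2 \le 2^{\ell/2}$, because
$\ell \ge 16$. It follows that
\[
2^\ell m \ge \frac{2^{9\lambda}\,t}{64} \ge 4 \cdot 2^\lambda t \ge 8n ,
\]
so Lemma~\ref{separable} applies.

Consider a state with at least $t$ variables that are $1$-light. List these
variables, starting with those that are never tested and continuing with the
others in the order of their tests. Divide the first $pm$ of them into
consecutive blocks $Y_1,\dots,Y_p$ of size $m$. For $1 \le j<p$, let $v_j$ be
the node reached just after the last test of a variable of
$Y_1 \cup \dots \cup Y_j$, or the root if there is no such test. In this cut,
the variables of $Y_j$ can only be tested in segment $j$. The state is
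therefore $(p,m)$-separable in order, and the second claim of
Lemma~\ref{separable} gives the bound.
\end{proof}

A variable tested $k$ times may occur in distant parts of the path. For this
case we use groups of $k$ segments.

\begin{theorem}\label{ktimes}
Under the hypotheses of Theorem~\ref{once}, let $k \ge 1$ be an integer and let
$w=2^{21}k^6\lambda^2$. The accepted states with at least $t$ variables that
are $k$-light have density at most
\[
3K(3S)^w\,2^{-t/(4w^k)} .
\]
\end{theorem}

\begin{proof}
Let
\[
\ell=40k^2\lambda, \qquad p=32\ell^2, \qquad r=8k^2p, \qquad
m=\Bigl\lfloor \frac{t}{2(22kp)^k} \Bigr\rfloor .
\]
Both $r$ and $22kp$ are at most $w$, so it is enough to prove the bound
$2K(3S)^r2^{-m/2}$. Again we may assume $m \ge 1$. This implies $kt \ge r$ and
$m \ge t/(4(704k\ell^2)^k)$.

We check that $2^\ell m \ge 6n$. From $\log y \le y$, with $y=\ell/(4k)$, we
get $2k\log\ell \le \ell/2+2k\log(4k)$. Hence
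\begin{align*}
\log(6n/m) &\le \lambda+4+k\log(704k)+2k\log\ell \\
&\le \lambda+4+k(14+3\log k)+\ell/2 \\
&\le 19k^2\lambda+\ell/2 \;\le\; \ell .
\end{align*}

Now consider a state with a set $Y$ of exactly $t$ variables that are
$k$-light. Its path makes at most $kt$ tests on $Y$. Cut it into $r$ segments,
each containing at most $\lceil kt/r \rceil \le 2kt/r$ of these tests. We
choose the groups $\Gamma_j$, of $k$ segments each, and the sets
$Y_j \subseteq Y$ one after the other.

Suppose that fewer than $p$ groups have been chosen. Their segments test at
most $kp \cdot 2kt/r=t/4$ variables of $Y$. The sets $Y_j$ already chosen
contain at most $pm \le t/4$ variables. Discard the variables of both kinds. At
least $t/2$ variables of $Y$ remain, and at least $k$ segments are still
unused. All tests of a remaining variable lie within some set of $k$ unused
segments. The number of such sets is at most
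$\binom rk \le (er/k)^k \le (22kp)^k$. One of them therefore contains all tests
of $m$ remaining variables. It is the next group, and these variables form the
next set.

The state is thus $(r,p,m)$-separable, and the first claim of
Lemma~\ref{separable} gives the bound.
\end{proof}

\subsection{The Size of BDDs for the Legal Initial States}
\label{size}

We can now prove the main result. One instance for each $n$ works for all values
of the replication number.

\begin{theorem}\label{main}
There is a constant $C$ such that the following holds for all sufficiently
large $n$. One can construct, in time polynomial in $n$, a transition system
$M_n$ with $n$ variables and a formula $\varphi_n$ whose only temporal operator
is $X$, such that for every $1 \le t \le n$, every BDD that represents
$\Legal(M_n,\varphi_n)$ and has replication number at most $n-t$ has size at
least
\[
n^{-C}\,2^{t/(2^{16}\lambda^2)},
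\qquad\text{where } \lambda=\lceil \log(2n/t) \rceil .
\]
In particular, the size is superpolynomial in that of the instance if the
replication number is $n-\omega(\log^3 n)$. It is $2^{\Omega(n)}$ if the
replication number is at most $(1-\delta)n$ for a constant $\delta>0$.
\end{theorem}

\begin{proof}
Let $L_n \subseteq \{0,1\}^n$ be the $K$-scattered set of Fact~\ref{li}, with
$K=\lceil n^c \rceil$. In polynomial time we can build a circuit for $L_n$ with
binary gates $1,\dots,s$ in topological order, the last being the output. Let
gate $j$ apply the connective $\circ_j$ to $a_j$ and $b_j$, each of which is an
input or an earlier gate.

Let $M_n=(\{x_1,\dots,x_n\},\mathit{true},\mathit{true})$, so that every
infinite sequence of states is a computation. This model also appears in the
proof of \cite[Theorem~2]{FLS}. We store the value of gate $j$ in the variable
$x_1$ at time $j$. Let $\tau$ map input $i$ to the formula $x_i$ and gate $j$
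to the formula $X^jx_1$, and define
\[
\varphi_n=X^sx_1 \wedge \bigwedge_{j=1}^s
\Bigl(X^jx_1 \leftrightarrow \bigl(\tau(a_j) \circ_j \tau(b_j)\bigr)\Bigr).
\]
A computation that starts in $x$ satisfies the equivalences exactly when the
values of $x_1$ at times $1,\dots,s$ are those of the gates on input $x$. Such
a computation always exists. Hence $\Legal(M_n,\varphi_n)=L_n$.

Consider a BDD of size $S$ for $L_n$ with replication number at most $n-t$.
Every accepted state has at least $t$ variables that are $1$-light, and the
accepted states have density at least $1/4$. Theorem~\ref{once} gives
\begin{equation}\label{bound}
S \ge \frac{2^{t/(2^{16}\lambda^2)}}{\sqrt{12K}} .
\end{equation}
The two special cases follow because $\lambda \le \log n+2$ always holds, and
$\lambda$ is bounded by a constant when $t \ge \delta n$.
\end{proof}

In Theorem~\ref{main} the difficulty lies in the formula. We next fix the
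formula, and use systems whose initial states and transitions have small
ordered BDDs. The growth is then caused by the reachability computation alone.
This construction is not explicit, but it does not depend on Fact~\ref{li}, and
it comes with an upper bound.

\begin{theorem}\label{reach}
For every $n \ge 4$ there is a deterministic transition system $M'_n$ of size
polynomial in $n$, with $n$ data variables and $O(\log n)$ control variables,
one of which is $g$, such that:
\begin{enumerate}
\item its initial condition is a conjunction of literals, and its transition
relation has an ordered BDD of polynomial size;
\item for every $1 \le t \le n$, the least size $S_t$ of a BDD for
$\Legal(M'_n,Fg)$ with replication number at most $n-t$ satisfies
\[
\frac{2^{t/(2^{16}\lambda^2)}}{\sqrt{24n}} \;\le\; S_t \;\le\; 2^t\,n^{O(1)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first find a $2n$-scattered set that has an unrestricted BDD of polynomial
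size. Let $K=2n$, $d=\lceil \log(2K^2) \rceil$, $\pi=2^{-d}$ and $N=4K^4$, so
that $1/(4K^2)<\pi \le 1/(2K^2)$. Let $h$ be the product of $d$ independent,
uniformly random affine functions of $n$ variables over $GF(2)$. Let $f$ be the
sum modulo two of $N$ independent copies of $h$.

The values of $h$ are pairwise independent, and each is $1$ with probability
$\pi$. Let $Z$ be a nonempty set of at most $K^2$ states. The probability that
$h$ is $1$ on an odd number of states of $Z$ is at most $|Z|\pi \le 1/2$. It is
at least the probability that $h$ is $1$ on exactly one of them, which is at
least $|Z|\pi(1-|Z|\pi) \ge \pi/2$. Therefore
\begin{equation}\label{bias}
0 \le \mathbb E\,(-1)^{\sum_{x \in Z}f(x)} \le (1-\pi)^N \le 2^{-K^2}.
\end{equation}

Let $W$ be a $K$-rectangle. The indicator that $f$ has the value $b$ throughout
$W$ is $\prod_{x \in W}\frac12(1+(-1)^{f(x)+b})$. Expanding the product and
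using (\ref{bias}), we see that its expectation is at most $2 \cdot 2^{-K^2}$.
There are at most $2^{n+nK}$ such rectangles. So $f$ is constant on one of them
with probability at most $2^{2+n+nK-K^2}<1/4$.

Again by (\ref{bias}), the square of $2^{-n}\sum_x(-1)^{f(x)}$ has expectation
at most $2^{-n}+2^{-K^2}$. By Markov's inequality it exceeds $1/4$ with
probability less than $1/2$. Hence we can fix $f$ so that $f^{-1}(1)$ is
$K$-scattered.

The function $f$ has a BDD $D$ of size $O(Ndn)$, which makes one pass over the
variables for each affine function. It only remembers three bits: the partial
value of that function, the partial product, and the partial sum. We may assume
that $D$ has a single accepting sink.

The system $M'_n$ simulates $D$. Its data variables $x_1,\dots,x_n$ never
change. Its control variables encode a node of $D$. The code of the root is all
zeros, and the accepting sink is the only node whose code has $g=1$. The
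initial condition sets all control variables to zero. If the control variables
encode a node that is not a sink, a transition moves them to the successor
selected by the data; otherwise they stay unchanged. Thus
\[
\Legal(M'_n,Fg)=\{(x,0,\dots,0) : f(x)=1\}.
\]

There are polynomially many assignments to the current and next control
variables. Under each of them, the transition relation is either false or the
conjunction of $\bigwedge_i (x_i \leftrightarrow x'_i)$ with at most one
literal. It therefore has a formula of polynomial size. It also has an ordered
BDD of polynomial size, with the control variables first and then
$x_1,x'_1,\dots,x_n,x'_n$.

For the lower bound, fix the control variables to zero in a BDD for the legal
states. The result represents $f^{-1}(1)$, and neither its size nor its
replication number has increased. So (\ref{bound}) holds with $K=2n$. For the
upper bound, test each control variable once, and continue with the BDD
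obtained from $D$ by Fact~\ref{tree}.
\end{proof}

Since $M'_n$ is deterministic, Theorem~\ref{reach} holds for universal as well
as for existential model checking. For both families we can say more: a small
BDD must retest almost every variable on almost every state.

\begin{corollary}\label{almost}
Consider a family of unrestricted BDDs that represent the sets
$\Legal(M_n,\varphi_n)$, or the sets $\Legal(M'_n,Fg)$. For large $n$, each of
the following holds on all but a fraction $1/n$ of the initial states.
\begin{enumerate}
\item If the size is polynomial, all but $O(\log^3 n)$ variables are tested
more than once.
\item If the size is polynomial and $k$ is a constant, all but
$O(\log^{2k+3} n)$ variables are tested more than $k$ times.
\item If the size is at most $2^{n^{\delta/2}}$ for a constant $0<\delta<1$,
all but $O(n^\delta)$ variables are tested more than
$\delta\log n/(40\log\log n)$ times.
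\end{enumerate}
\end{corollary}

\begin{proof}
For the second family, fix the $O(\log n)$ control variables to zero and count
them among the exceptions. In both cases we have a BDD of size $S$ for a
$K$-scattered set with $K=n^{O(1)}$. Exchanging accepting and rejecting sinks
shows that Theorems~\ref{once} and~\ref{ktimes} also apply to the rejected
states. The bounds for all states are therefore twice the stated ones.

The first item follows from Theorem~\ref{once} with
$t=\lceil C'\log^3 n \rceil$, for a large enough constant $C'$. The second
follows from Theorem~\ref{ktimes} with $t=\lceil C'\log^{2k+3} n \rceil$,
because $w=O(\log^2 n)$ and $w\log(3S)=O(\log^3 n)$.

For the third, take $t=\lceil n^\delta \rceil$ and
$k=\lfloor \delta\log n/(40\log\log n) \rfloor$ in Theorem~\ref{ktimes}. For
large $n$ we have $w \le \log^9 n$ and $w^{k+1} \le n^{\delta/4}$. Then
$t/(4w^k) \ge wn^{3\delta/4}/4$, which exceeds $w\log(3S)+\log(6Kn)$.
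\end{proof}

The same bounds hold for diagrams with numerical sinks, such as MTBDDs, ADDs
and their unordered versions, whenever the value at the sink determines whether
the state is legal. It suffices to relabel the sinks.

Underapproximations are covered too. Suppose that a BDD with replication number
at most $n-t$ accepts only legal states, and accepts a fraction $\gamma$ of the
initial states. By Theorem~\ref{once}, the lower bounds of
Theorems~\ref{main} and~\ref{reach} hold for it after multiplication by
$\sqrt\gamma$.

\subsection{The Remaining Diagrams}
\label{limits}

The following theorem shows what it would take to replace $\omega(\log^3 n)$ by
$O(\log n)$. Its proof uses only standard simulations.

\begin{theorem}\label{equiv}
For every constant $c \ge 0$, the following are equivalent:
\begin{enumerate}
\item $\pspace \subseteq \lpoly$;
\item the sets $\Legal(M,\varphi)$ have BDDs of size polynomial in the size of
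$M$ and $\varphi$;
\item the sets $\Legal(M,\varphi)$ have BDDs of size polynomial in the size of
$M$ and $\varphi$, with replication number at most $\max\{0,\,n-c\log n\}$,
where $n$ is the number of variables of $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 3 implies statement 2, and the converse is Fact~\ref{tree} with
$t=\min\{n,\lceil c\log n \rceil\}$.

Assume statement 1. Encode the question whether $x \in \Legal(M,\varphi)$ by a
self-delimiting description of $M$ and $\varphi$, followed by the $n$ bits of
$x$. This language is in $\pspace$, so it has BDDs of polynomial size. Fixing
the bits that describe $M$ and $\varphi$ gives statement 2.

Assume statement 2, and take a deterministic Turing machine that works in
polynomial space. For each input length, its moves are described by a
transition system $M$ of polynomial size. The states of $M$ encode
configurations, all states are initial, and a variable $g$ marks acceptance.
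Choose the encoding so that a starting configuration consists of the input bits
and of constants. Fixing these constants in a BDD for $\Legal(M,Fg)$ gives a
BDD of polynomial size for the accepted inputs of that length. Statement 1
follows.
\end{proof}

Since $\lpoly \subseteq \mathrm{P/poly}$, the hypothesis of
\cite[Theorem~6]{FLS} implies $\pspace \not\subseteq \lpoly$ by \cite{KL}.
Theorem~\ref{equiv} thus recovers that result under a hypothesis that is also
necessary. We do not know an unconditional superpolynomial bound when $n-R$ is
between $\omega(\log n)$ and $O(\log^3 n)$.

The restriction to deterministic diagrams cannot be dropped from
Theorem~\ref{reach}. In a nondeterministic BDD the edges carry literals or no
label, and a state is accepted if it satisfies all literals on some path to an
accepting sink. Any BDD of size $S$ can be simulated by such a diagram of size
$O(n^3S)$, in which these paths retest at most $n/2$ variables.

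The simulation uses Berkowitz's method for slice functions \cite{Ber}. First
count the number $u$ of true variables, in one pass. If $u \le n/2$, continue
with a copy of the BDD in which each edge for $\neg x_i$ is replaced by a
subgraph of size $O(n^2)$ that guesses $u$ variables other than $x_i$ and
checks that they are true. Only true variables are then retested. The case
$u>n/2$ is symmetric. The sets $\Legal(M'_n,Fg)$ therefore have nondeterministic
BDDs of polynomial size with replication number at most $n/2$, while the
deterministic ones have size $2^{\Omega(n)}$.

\section{Related Works}

The earlier results and the ideas on which this paper depends fall into five
groups.

\begin{enumerate}

\item \emph{Data structures for model checking.} The question, and its
conditional answer, are due to Ferrara, Liberatore and Schaerf \cite{FLS}. They
also treat every representation whose evaluation problem lies in the polynomial
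hierarchy, including BEDs and RBCs. We do not improve that part of their work.
For ordered BDDs, unconditional exponential bounds are classical; an example is
integer multiplication \cite{Bry}.

\item \emph{Bounded replication.}

\begin{enumerate}

\item The work of Savick\'y and \v Z\'ak \cite{SZ} and of Jukna and Razborov
\cite{JR} reaches $R=o(n/\log n)$.

\item The closest result to ours is Jukna's exponential bound for
$R \le \varepsilon n$, proved for quadratic functions of Ramanujan graphs
\cite{Juk}. The set in Theorem~\ref{main} is decidable in polynomial time. That
theorem therefore extends the range for explicit functions to
$R=n-\omega(\log^3 n)$, independently of its meaning in model checking.

\item For nondeterministic programs, Xiao and Huang \cite{XH} give an
exponential bound in the semantic read-once case, and extend it to a small
linear fraction of retested variables. They also report an independent proof by
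Pothula. These results and ours are incomparable.

\end{enumerate}

\item \emph{Rectangles and bounded length.} Cutting paths at fixed nodes, and
viewing the pieces as decision trees that define rectangles, goes back to
Borodin, Razborov and Smolensky \cite{BRS} and to Beame, Jayram and Saks
\cite{BJS}. The count of the disjoint subcubes $C_x$ in Lemma~\ref{three} is an
idea of Ajtai \cite{Ajt}, developed by Beame, Saks, Sun and Vee \cite{BSSV}.
These papers bound the number of tests of every variable, or the length of the
paths. Their theorems do not apply to a diagram that tests most variables a
large polynomial number of times. The new steps here are the choice
(\ref{slow}), which measures a group of segments only against the variables
left untested by earlier groups, and the unbalanced count of Lemma~\ref{three},
which allows $T_0$ and $T_2$ to test almost all variables.

\item \emph{Rectangle-free functions.} Functions without large rectangles are
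used as hard instances by Cook, Edmonds, Medabalimi and Pitassi \cite{CEMP} and
in \cite{XH}. Chattopadhyay and Liao \cite{CL} showed that sumset extractors
are hard for read-once programs and for a linear generalization of them. The
extractor we use is Li's \cite{Li}. The random function in Theorem~\ref{reach}
is an almost independent family in the sense of Naor and Naor \cite{NN}, and
its analysis through parities follows their approach.

\item \emph{Nonuniform complexity.} Theorem~\ref{equiv} combines the known
complexity of model checking \cite{SC,KVW} with the characterization of
$\lpoly$ by branching programs \cite{Weg}. We include it to locate the
unconditional bounds, and claim no new technique for it.

\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Ajt}
M.~Ajtai.
A non-linear time lower bound for Boolean branching programs.
\emph{Theory of Computing}, 1:149--176, 2005.

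\bibitem{BJS}
P.~Beame, T.~S. Jayram, and M.~Saks.
Time-space tradeoffs for branching programs.
\emph{Journal of Computer and System Sciences}, 63(4):542--572, 2001.

\bibitem{BSSV}
P.~Beame, M.~Saks, X.~Sun, and E.~Vee.
Time-space trade-off lower bounds for randomized computation of decision
problems.
\emph{Journal of the ACM}, 50(2):154--195, 2003.

\bibitem{Ber}
S.~J. Berkowitz.
On some relationships between monotone and non-monotone circuit complexity.
Technical report, University of Toronto, 1982.

\bibitem{BRS}
A.~Borodin, A.~Razborov, and R.~Smolensky.
On lower bounds for read-$k$-times branching programs.
\emph{Computational Complexity}, 3:1--18, 1993.

\bibitem{Bry}
R.~E. Bryant.
On the complexity of VLSI implementations and graph representations of Boolean
functions with application to integer multiplication.
\emph{IEEE Transactions on Computers}, 40(2):205--213, 1991.

\bibitem{CL}
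E.~Chattopadhyay and J.-J. Liao.
Hardness against linear branching programs and more.
In \emph{Proceedings of CCC}, 2023.

\bibitem{CGP}
E.~M. Clarke, O.~Grumberg, and D.~Peled.
\emph{Model Checking}.
MIT Press, 1999.

\bibitem{CEMP}
S.~Cook, J.~Edmonds, V.~Medabalimi, and T.~Pitassi.
Lower bounds for nondeterministic semantic read-once branching programs.
In \emph{Proceedings of ICALP}, 2016.

\bibitem{FLS}
A.~Ferrara, P.~Liberatore, and M.~Schaerf.
On the size of data structures used in symbolic model checking.
arXiv:1012.3018, 2010.

\bibitem{Juk}
S.~Jukna.
Expanders and time-restricted branching programs.
\emph{Theoretical Computer Science}, 409(3):471--476, 2008.
Preliminary version: ECCC TR05-079.

\bibitem{JukBook}
S.~Jukna.
\emph{Boolean Function Complexity: Advances and Frontiers}.
Springer, 2012.

\bibitem{JR}
S.~Jukna and A.~Razborov.
Neither reading few bits twice nor reading illegally helps much.
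\emph{Discrete Applied Mathematics}, 85(3):223--238, 1998.

\bibitem{KL}
R.~M. Karp and R.~J. Lipton.
Some connections between nonuniform and uniform complexity classes.
In \emph{Proceedings of STOC}, pages 302--309, 1980.

\bibitem{KVW}
O.~Kupferman, M.~Y. Vardi, and P.~Wolper.
An automata-theoretic approach to branching-time model checking.
\emph{Journal of the ACM}, 47(2):312--360, 2000.

\bibitem{Li}
X.~Li.
Two source extractors for asymptotically optimal entropy, and (many) more.
In \emph{Proceedings of FOCS}, 2023.
Theorem numbers refer to arXiv:2303.06802.

\bibitem{McM}
K.~L. McMillan.
\emph{Symbolic Model Checking}.
Kluwer, 1993.

\bibitem{NN}
J.~Naor and M.~Naor.
Small-bias probability spaces: efficient constructions and applications.
\emph{SIAM Journal on Computing}, 22(4):838--856, 1993.

\bibitem{SZ}
P.~Savick\'y and S.~\v Z\'ak.
A lower bound on branching programs reading some bits twice.
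\emph{Theoretical Computer Science}, 172(1--2):293--301, 1997.

\bibitem{SC}
A.~P. Sistla and E.~M. Clarke.
The complexity of propositional linear temporal logics.
\emph{Journal of the ACM}, 32(3):733--749, 1985.

\bibitem{Weg}
I.~Wegener.
\emph{Branching Programs and Binary Decision Diagrams: Theory and
Applications}.
SIAM, 2000.

\bibitem{XH}
C.~Xiao and L.~Huang.
An explicit exponential lower bound for Boolean semantic read-once
nondeterministic branching programs.
arXiv:2612.38952, 2026.

\end{thebibliography}

\end{document}
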